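# The Price of a Small Probe Radius in Multi-point Bandit Convex Optimization with Hard Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies bandit convex optimization in which each loss can be evaluated at $k\ge2$ points within distance $\delta$ of the decision. The loss of round $t$ has an unobserved strong convexity modulus $\sigma_t\ge0$, and only the running average of the moduli is known to be at least $\rho$. Existing analyses favor a tiny $\delta$. We show that this choice can forfeit the whole benefit of curvature. In dimension $d\le T$, and for $\rho\le T^{-\alpha}$ with any fixed $\alpha>0$, the minimax regret is

$$\widetilde\Theta\Big(\min\Big\{\sqrt{dT/k},\ \frac{d}{k\rho}\Big\}+\min\Big\{\sqrt T,\ \frac1{\rho\delta}\Big\}\Big).$$

The second term is unavoidable even in one dimension and with unlimited probes. The matching algorithm also handles time-varying constraints, with cumulative hard violation $\widetilde O(\min\{T^{3/4},\sqrt{T/(\rho\delta)}\}+d/k)$.

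## 1 Introduction

In Bandit Convex Optimization (BCO), a learner selects decisions $x_1,\dots,x_T$ from a convex set, pays convex losses $f_t(x_t)$, and sees only function values. Its *regret* against a fixed point $u$ is

$$R_T(u):=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^Tf_t(u).$$

When there are constraints $g_t(x)\le0$, the learner must also control the *cumulative hard constraint violation* $V_T:=\sum_t\max\{g_t(x_t),0\}$.

Hikima (2023) studies this problem for a learner that can evaluate the loss only near its decision. That algorithm uses two probes at distance $\delta=1/T$. The strongly convex analysis lets each loss have its own modulus $\sigma_t$, which the algorithm never observes, and states regret $O(d^2\sigma^{-1}\log T)$ for $\sigma=\max_t\sigma_t$. One step of the proof needs $\sigma\le\sigma_t$ for every $t$, so the argument applies to the minimum modulus. A single nearly flat round then makes the bound vacuous.

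How far can the minimum be improved? If the moduli are revealed, it can be replaced by a lower bound $\rho$ on their running average (Bartlett et al., 2007). We determine what is possible when they are not revealed. The answer depends on the probe radius, which is usually treated as a technical parameter.

### 1.1 Related work

Gradient estimation by random perturbation goes back to Flaxman et al. (2005), and the multi-point model to Agarwal et al. (2010). For convex losses the two-point rate is $\sqrt{dT}$ (Duchi et al., 2015; Shamir, 2017). These multi-point guarantees do not deteriorate as $\delta\to0$.

Bartlett et al. (2007) treat varying moduli with gradient feedback, and Luo et al. (2022) with one-point feedback. Both reveal $\sigma_t$ after each round. Charikar et al. (2026) characterize the regret for a given cumulative curvature sequence under full information. For unobserved moduli, Kamijima and Ito (2024) and Asgari (2026) pay for the rounds whose curvature falls below a reference level. Their bounds are no better than $\sqrt T$ once a constant fraction of the rounds is flat.

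For hard constraints, Guo et al. (2022) obtain violation $O(T^{3/4})$ with convex losses and $O(\sqrt{T\log T})$ with strongly convex losses. Sinha and Vaze (2024) improve the former to $\widetilde O(\sqrt T)$. Sarkar and Sinha (2026) improve the latter to $O(\log T)$ in fixed dimension. These works use gradients, and their logarithmic regret bounds require every loss to be strongly convex.

**Table 1.** Regret under different kinds of curvature information.

| Reference | Feedback | Moduli | Regret |
|---|---|---|---|
| Bartlett et al. (2007) | gradient | revealed, average $\ge\rho$ | $O(\rho^{-1}\log T)$ |
| Shamir (2017) | two points | no assumption | $O(\sqrt{dT})$ |
| Hikima (2023) | two points | all $\ge\rho$ | $O(d^2\rho^{-1}\log T)$ |
| Kamijima and Ito (2024) | gradient | unobserved, all but $M$ are $\ge\sigma$ | $\widetilde O(\sigma^{-1}+\sqrt M)$ |
| **This work** | $k$ points, radius $\delta$ | unobserved, average $\ge\rho$ | $\widetilde\Theta(\mathcal R_{\rm dim}+\mathcal R_{\rm rad})$ |

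### 1.2 Contribution

Define

$$\mathcal R_{\rm dim}:=\min\Big\{\sqrt{dT/k},\ \frac d{k\rho}\Big\},\qquad \mathcal R_{\rm rad}:=\min\Big\{\sqrt T,\ \frac1{\rho\delta}\Big\}.$$

For $\rho\le T^{-\alpha}$, we prove that every learner has regret $\Omega(\mathcal R_{\rm rad})$, even if it sees each loss on the entire $\delta$-neighborhood of its decision (Theorem 2). At the radius $\delta=1/T$ this is $\Omega(\sqrt T)$, whereas revealed moduli would allow $\widetilde O(d/\rho)$.

We then show that this cost is only additive: regret $\widetilde O(\mathcal R_{\rm dim}+\mathcal R_{\rm rad})$ is attainable, with no dimension factor on the radius term (Theorem 1). A standard argument shows that $\mathcal R_{\rm dim}$ is also necessary, up to a logarithm (Theorem 3).

In particular, suppose that $k\le d$ and that $d/(k\rho)$ is polynomially smaller than $\sqrt T$. Then, up to logarithms, a radius of $k/d$ is necessary and sufficient to do as well as a learner that is told the moduli.

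### 1.3 Organization

Section 2 defines the model and Section 3 gives the algorithm. Section 4 proves the upper and lower bounds; Section 4.2, on lower bounds, can be read directly after Section 2. Section 5 lists the remaining questions.

## 2 Preliminaries

### 2.1 Notation

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, let $\Pi_S$ be the projection onto $S$, and let $[z]_+:=\max\{z,0\}$. Throughout, $T\ge4$, $k\ge2$ and $\rho,\delta\in(0,1]$. Put

$$L:=\lceil\log_2T\rceil,\qquad \bar d:=1+d/k.$$

The letter $C$ denotes absolute constants, and tildes on asymptotic symbols hide powers of $\log T$.

We write $\|Y\|_{\psi_1}$ for the sub-exponential norm. If $\|Y\|_{\psi_1}\le K$, then

$$\mathbb P(|Y|>s)\le2e^{-s/K},\qquad \mathbb Ee^{\beta(Y-\mathbb EY)}\le e^{C\beta^2K^2}\quad\text{for }|\beta|\le 1/(CK)\tag{1}$$

(Vershynin, 2018, Section 2.7). We also use

$$e^{-z-z^2}\le1-z+[z-\tfrac12]_+\qquad(z\in\mathbb R).\tag{2}$$

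For $z\le\frac12$ this is the usual bound $\log(1-z)\ge-z-z^2$. For $z\ge\frac12$ it follows from $e^{-3/4}<\frac12$.

### 2.2 Assumptions

The learner knows $T$, $\rho$ and $\delta$. Round $t$ has three steps.

1. The learner chooses $x_t\in\mathbb B$.
2. The adversary, knowing the past and $x_t$, chooses $f_t$ and $g_t$.
3. The learner evaluates $f_t$ at up to $k$ points of $\mathbb B$ within distance $\delta$ of $x_t$, and observes the function $g_t$. The probes may be chosen sequentially, with fresh randomness.

We write $\mathbb E_t$ for expectation given everything before step 3.

**Assumption 1 (Convexity and Lipschitz continuity).** All $f_t$ and $g_t$ are convex and $1$-Lipschitz on $\mathbb B$.

**Assumption 2 (Average curvature).** Each $f_t$ is $\sigma_t$-strongly convex for an unobserved $\sigma_t\in[0,1]$, and $\sum_{s\le t}\sigma_s\ge\rho t$ for every $t\le T$.

**Assumption 3 (Feasible comparator).** The comparator $u\in\mathbb B$ is fixed, and $g_t(u)\le0$ for every $t$.

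Thus $u$ belongs to each of the sets $S_t:=\{x\in\mathbb B: g_s(x)\le0\text{ for all }s\le t\}$.

### 2.3 Performance metrics

As in Hikima (2023), regret and violation are measured at the decisions. The minimax regret is

$$R^\star:=\inf_{\text{learner}}\ \sup_{\text{adversary},\,u}\ \mathbb ER_T(u),$$

where the supremum is subject to Assumptions 1–3.

### 2.4 Gradient estimator

Let $\xi:=\min\{\delta/4,1/T\}$ and $\widehat f_t(x):=\mathbb E_vf_t((1-\xi)x+\xi v)$, with $v$ uniform in $\mathbb B$. On $\mathbb B$, this function is differentiable, $1$-Lipschitz and within $2/T$ of $f_t$. It is strongly convex with modulus $\mu_t:=\sigma_t/2$.

For a *site* $q\in\mathbb B$, let $G_t(q)$ be the average of

$$(1-\xi)\frac d{2\xi}\big[f_t((1-\xi)q+\xi w)-f_t((1-\xi)q-\xi w)\big]w$$

over $\lfloor k/2\rfloor$ independent uniform unit vectors $w$. The probes lie in $\mathbb B$ and within $\delta/2$ of $q$. The next lemma follows the argument of Shamir (2017).

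**Lemma 1.** Conditionally on $f_t$ and $q$, for every fixed $v\in\mathbb R^d$,

$$\mathbb EG_t(q)=\nabla\widehat f_t(q),\qquad \mathbb E\|G_t(q)\|^2\le C\bar d,\qquad \|\langle G_t(q),v\rangle\|_{\psi_1}\le C\|v\|.$$

*Proof.* The first claim is the sphere identity of Flaxman et al. (2005). Each term of the average equals $d\,\chi(w)w$ for an odd $1$-Lipschitz function $\chi$. By concentration on the sphere (Vershynin, 2018, Theorem 5.1.4), $\sqrt d\,\chi(w)$ and $\sqrt d\langle w,v\rangle$ have sub-Gaussian norms at most $C$ and $C\|v\|$. Hence each term has second moment at most $Cd$, and its inner product with $v$ has $\psi_1$-norm at most $C\|v\|$. Averaging independent terms gives the other two claims. ∎

The last bound does not involve $d$. Consequently, choosing among polynomially many candidate points costs no dimension factor.

## 3 Proposed Algorithm

Curvature lowers the regret whenever a curved round is played far from $u$. So either the learner has gained from curvature, or some past decision is close to $u$. The algorithm therefore uses past decisions as candidates. *Trackers* use the probes to locate $u$ among these candidates, and the decision rule restarts from a tracker's output at doubling times.

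Let $C_0$, and then $C_1$, be sufficiently large absolute constants. Set

$$\theta:=\frac\delta4,\qquad b:=C_0L^2,\qquad \kappa:=\max\Big\{\frac{\theta\rho}{C_1L^2},\frac1{\sqrt T}\Big\}.$$

For $n\in\{1,2,4,\dots,2^{L-1}\}$, set

$$A_n:=\max\{\rho n,\sqrt{\bar dn}\},\qquad H_n:=\bar dn/A_n=\min\{\bar d/\rho,\sqrt{\bar dn}\}.$$

There is one tracker for each $n$, active in rounds $1,\dots,n$. Each active tracker proposes a site $q_t$ within $\delta/2$ of $x_t$.

In each round, the learner spends all its probes on one site. It picks $x_t$ with probability $1/2$ and each tracker with probability $1/(2L)$, making no probe if that tracker is inactive. Put

$$\widetilde\nabla_t:=2G_t(x_t)\mathbf 1\{x_t\text{ picked}\},\qquad \widetilde\nabla^{(n)}_t:=2LG_t(q_t)\mathbf 1\{\text{tracker }n\text{ picked}\}.$$

**Algorithm 1 (Tracker $n$).** Let $\lambda:=68(L+1)/(\rho n)$ and $\beta:=\theta/(16\lambda nb^2)$. If $\lambda>1$, stay inactive and output $0$. Otherwise set $c_1:=0$ and do the following for $t=1,\dots,n$.

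1. Create an expert $z^t_t:=x_t$ of weight $1$. Let $y_t$ be the weighted mean of the experts $z_t^1,\dots,z_t^t$.
2. Propose $q_t:=x_t+\theta(y_t-x_t)$. After the probes, form
$$\widetilde a_t:=\widetilde\nabla_t^{(n)}-\widetilde\nabla_t+\theta(y_t-c_t),\qquad \ell_t(z):=\langle\widetilde a_t,z-y_t\rangle+\beta\langle\widetilde a_t,z-y_t\rangle^2.$$
3. For each $s\le t$, multiply the weight of expert $s$ by $e^{-\beta\ell_t(z_t^s)}$ and set $z^s_{t+1}:=\Pi_{\mathbb B}(z_t^s-\nabla\ell_t(z_t^s)/A_n)$.
4. Set $c_{t+1}:=c_t+\lambda(y_t-c_t)$.

Output $c_{n+1}$.

**Algorithm 2 (Decisions).** Play $x_1:=0$. In each epoch $I_n:=\{t:n<t\le\min(2n,T)\}$, proceed as follows.

1. Let $\bar c_n$ be the projection onto $S_n$ of the output of tracker $n$. Let $v_1,\dots,v_{2n}$ be the vectors $\pm(x_s-\bar c_n)$, $s\le n$.
2. For a point $x$ and a probability vector $p\in\mathbb R^{2n}$, define the residual $w(x,p):=x-\bar c_n-\sum_ip_iv_i$. Define the Bregman divergence
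$$\mathcal B(x,p;x',p'):=\frac{\kappa n}2\|x-x'\|^2+\frac{A_n}{2C_1L}\|w(x,p)-w(x',p')\|^2+\frac1\kappa\mathrm{KL}(p\|p').$$
3. Start from $x_{n+1}:=\bar c_n$ and uniform $p_{n+1}$, so that the residual is zero.
4. In round $t$, play $x_t$. After the feedback, compute
$$(x_t^+,p_t^+):=\arg\min_{x\in S_t,\ p}\Big\{\langle\widetilde\nabla_t,x\rangle+\kappa\sum_ip_i\langle\widetilde\nabla_t,v_i\rangle^2+\mathcal B(x,p;x_t,p_t)\Big\}.$$
Unless the epoch ends, take this pair as $(x_{t+1},p_{t+1})$.

Several components are borrowed. The surrogate $\ell_t$ is that of MetaGrad (van Erven and Koolen, 2016), and creating one expert per round follows Hazan and Seshadhri (2009). The squared correction in Algorithm 2 is as in Steinhardt and Liang (2014). Restricting decisions to $S_t$ follows Vaze and Sinha (2025). The coupling of $y_t$ to $c_t$ resembles elastic averaging (Zhang et al., 2015).

## 4 Theoretical Analysis

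In this section $C$ may depend on $C_0$ but not on $C_1$, while $O(\cdot)$ may depend on both. Define

$$D_t:=\widehat f_t(u)-\widehat f_t(x_t)-\langle\nabla\widehat f_t(x_t),u-x_t\rangle,\qquad\mathcal D:=\sum_{t\le T}D_t.$$

Then $D_t\ge\frac{\mu_t}2\|x_t-u\|^2$, and

$$R_T(u)\le4+\sum_{t\le T}\langle\nabla\widehat f_t(x_t),x_t-u\rangle-\mathcal D.\tag{3}$$

The learner cannot observe $\mathcal D$, but the analysis charges the errors of the restarts to it. For a given $n$, call a round $s\le n$ *close* if $\|x_s-u\|^2\le8\mathcal D/(\rho n)$.

**Lemma 2.**

(i) The sum of $\mu_s$ over the close rounds is at least $\rho n/4$. Every close round satisfies $A_n\|x_s-u\|^2\le8\mathcal D+4H_n$.

(ii) For $y\in\mathbb B$ and $q=x_t+\theta(y-x_t)$,
$$\langle\nabla\widehat f_t(q)-\nabla\widehat f_t(x_t),y-u\rangle\ge\frac{\theta\mu_t}2\|y-u\|^2-D_t.$$

*Proof.* (i) We have $\sum_{s\le n}\mu_s\ge\rho n/2$ and $\sum_{s\le n}\mu_s\|x_s-u\|^2\le2\mathcal D$. So the rounds that are not close have total mass at most $\rho n/4$. The second claim is immediate if $A_n=\rho n$. Otherwise $A_n=H_n$, and we use $\|x_s-u\|^2\le4$.

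(ii) The convex function $\phi(z):=\widehat f_t(z)-\widehat f_t(x_t)-\langle\nabla\widehat f_t(x_t),z-x_t\rangle$ is nonnegative and vanishes at $x_t$. For $u':=x_t+\theta(u-x_t)$, convexity and strong convexity give
$$\theta D_t\ge\phi(u')\ge\langle\nabla\phi(q),u'-q\rangle+\frac{\mu_t}2\|u'-q\|^2.$$
Substitute $u'-q=\theta(u-y)$ and divide by $\theta$. ∎

The next lemma is the main step. It controls the *final* position of a tracker, although the curved rounds may all have occurred long before.

**Lemma 3 (Tracking).** For every $n$,
$$\frac{\theta\rho n}L\,\mathbb E\|\bar c_n-u\|^2\le C\Big(\mathbb E\mathcal D+LH_n+\frac{L^6}{\rho\delta}\Big).$$

*Proof.* If $\lambda>1$, the left side is at most $C$. So assume $\lambda\le1$, and note that $\lambda\ge1/n$ and $\beta\le1/(16b^2)$. Write $a_t:=\mathbb E_t\widetilde a_t$ and $r_t:=\|c_t-u\|^2$. Since $u\in S_n$, it suffices to bound $\mathbb Er_{n+1}$.

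**Part (i): Concentration.** By Lemma 1, $\mathbb E_t\|\widetilde a_t\|^2\le CL\bar d$, and $\langle\widetilde a_t,v\rangle$ has conditional $\psi_1$-norm at most $CL\|v\|$. For large $C_0$, the following hold for all $s\le t\le n$ with probability at least $1-2/T$:

$$|\langle\widetilde a_t,v\rangle|\le b\|v\|\quad\text{for }v\in\{z_t^s-y_t,\ u-y_t\},\tag{4}$$

$$\sum_{j=s}^t\langle a_j-\widetilde a_j,y_j-u\rangle\le\beta b^2\sum_{j=s}^t\|y_j-u\|^2+\frac{2L}\beta.\tag{5}$$

Indeed, (4) follows from (1) and a union bound. For (5), fix $s$. By (1), the exponential of
$$\sum_{j=s}^t\big(\beta\langle a_j-\widetilde a_j,y_j-u\rangle-\beta^2b^2\|y_j-u\|^2\big)$$
is a supermartingale in $t$. It ever exceeds $T^2$ with probability at most $T^{-2}$, and we take a union bound over $s$. Parts (ii)–(iv) are deterministic on this event.

**Part (ii): Regret on intervals.** By (4), $\beta|\langle\widetilde a_t,z_t^s-y_t\rangle|\le\frac12$. Since $y_t$ is the weighted mean, (2) shows that reweighting does not increase the total weight. No weight therefore exceeds $n$, which gives $\sum_{j=s}^t\ell_j(z_j^s)\ge-L/\beta$.

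Also $\|\nabla\ell_j(z_j^s)\|\le2\|\widetilde a_j\|$. The usual bound for projected gradient descent yields
$$\sum_{j=s}^t\big(\ell_j(z^s_j)-\ell_j(u)\big)\le\frac{A_n}2\|x_s-u\|^2+Q,\qquad Q:=\frac2{A_n}\sum_{j\le n}\|\widetilde a_j\|^2.$$
Combine these two bounds with (4), (5) and Lemma 2(i). For every close $s$ and every $t\in[s,n]$,

$$\sum_{j=s}^t\langle a_j,y_j-u\rangle\le2\beta b^2\sum_{j=s}^t\|y_j-u\|^2+\frac{3L}\beta+4\mathcal D+2H_n+Q.\tag{6}$$

**Part (iii): Stability.** Expanding the update of $c_j$ and using $\lambda\le1$ gives
$$\langle y_j-c_j,y_j-u\rangle\ge\frac{r_{j+1}-r_j}{2\lambda}+\frac12\|y_j-c_j\|^2.$$
With Lemma 2(ii), this implies
$$\frac{2\lambda}\theta\big(\langle a_j,y_j-u\rangle+D_j\big)\ge r_{j+1}-r_j+\lambda\mu_j\|y_j-u\|^2+\lambda\|y_j-c_j\|^2.$$
Sum over $j$ and apply (6). By the choice of $\beta$,
$$r_{t+1}-r_s+\lambda\sum_{j=s}^t\big(\mu_j\|y_j-u\|^2+\|y_j-c_j\|^2\big)\le\frac1{4n}\sum_{j=s}^t\|y_j-u\|^2+Z,$$
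where
$$Z:=\frac{2\lambda}\theta\Big(5\mathcal D+2H_n+Q+\frac{3L}\beta\Big).$$

On the right, use $\|y_j-u\|^2\le2r_j+2\|y_j-c_j\|^2$. The coefficient of $\|y_j-c_j\|^2$ that remains on the left is at least $\lambda/2\ge\lambda\mu_j$. Since $\|y_j-u\|^2+\|y_j-c_j\|^2\ge r_j/2$, we obtain
$$r_{t+1}+\frac\lambda2\sum_{j=s}^t\mu_jr_j\le r_s+Z+\frac1{2n}\sum_{j=s}^tr_j.$$
The last term is at most half of $\max_{s\le j\le n+1}r_j$. Thus, for every close $s$,

$$\max_{s\le j\le n+1}r_j\le2(r_s+Z),\qquad\lambda\sum_{j=s}^n\mu_jr_j\le4(r_s+Z).\tag{7}$$

**Part (iv): Contraction.** The close rounds have $\mu$-mass at least $\rho n/4=17(L+1)/\lambda$, and each has mass at most $1/\lambda$. Scanning them in order, we can form $L+1$ consecutive groups, each of mass between $16/\lambda$ and $17/\lambda$.

Let $s_0<\dots<s_L$ minimize $r_s$ within the respective groups. The second inequality of (7) gives $r_{s_{i+1}}\le(r_{s_i}+Z)/4$. Hence $r_{s_L}\le4^{1-L}+Z/3$, and the first inequality gives
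$$r_{n+1}\le8T^{-2}+3Z.$$

Finally, the exceptional event contributes at most $8/T$ to $\mathbb Er_{n+1}$. The lemma follows from $\mathbb EQ\le CLH_n$, $\lambda\rho n\le CL$ and $1/\beta\le CL^5/(\rho\delta)$. ∎

**Lemma 4 (One epoch).** Let $\epsilon_n:=\min_{s\le n}\|x_s-u\|$. Then

$$\begin{aligned}&\mathbb E\sum_{t\in I_n}\Big(\langle\nabla\widehat f_t(x_t),x_t-u\rangle+\frac{\kappa n}2[g_t(x_t)]_+^2\Big)\\&\qquad\le C\,\mathbb E\Big[\kappa n\big(\|\bar c_n-u\|^2+\epsilon_n^2\big)+\frac L\kappa+\frac{A_n\epsilon_n^2}{C_1L}+C_1LH_n\Big].\end{aligned}\tag{8}$$

*Proof.* Choose $i^*$ such that $\bar c_n+v_{i^*}$ is a past decision at distance $\epsilon_n$ from $u$. This index is determined before the epoch. Let $p^*$ be the point mass on $i^*$, and write
$$m_i:=\langle\widetilde\nabla_t,v_i\rangle,\qquad \mathcal B_t:=\mathcal B(u,p^*;x_t,p_t),\qquad \mathcal B_t^+:=\mathcal B(u,p^*;x_t^+,p_t^+).$$

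The entropy term keeps $p_t^+$ strictly positive. First-order optimality therefore gives the three-point inequality
$$\langle\widetilde\nabla_t,x_t^+-u\rangle+\kappa\sum_ip^+_{t,i}m_i^2-\kappa m_{i^*}^2\le\mathcal B_t-\mathcal B_t^+-\mathcal B(x_t^+,p_t^+;x_t,p_t).$$
If $w_t$ and $w_t^+$ are the two residuals, then
$$\langle\widetilde\nabla_t,x_t-x_t^+\rangle\le\langle m,p_t-p_t^+\rangle+\frac{A_n}{2C_1L}\|w_t-w_t^+\|^2+\frac{C_1L}{2A_n}\|\widetilde\nabla_t\|^2.$$
The Gibbs variational formula, the bound $-\log z\ge1-z$, and (2) give
$$\sum_ip_{t,i}^+(m_i+\kappa m_i^2)+\frac{\mathrm{KL}(p_t^+\|p_t)}\kappa\ge-\frac1\kappa\log\sum_ip_{t,i}e^{-\kappa m_i-\kappa^2m_i^2}\ge\langle m,p_t\rangle-\omega_t,$$
where $\omega_t:=\sum_ip_{t,i}[m_i-\frac1{2\kappa}]_+$. Moreover $[g_t(x_t)]_+\le\|x_t-x_t^+\|$, because $x_t^+\in S_t$. Combining these inequalities,
$$\langle\widetilde\nabla_t,x_t-u\rangle+\frac{\kappa n}2[g_t(x_t)]_+^2\le\mathcal B_t-\mathcal B_t^++\kappa m_{i^*}^2+\frac{C_1L}{2A_n}\|\widetilde\nabla_t\|^2+\omega_t.$$

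Lemma 1 and (1) give
$$\mathbb E_tm_{i^*}^2\le C(\|\bar c_n-u\|^2+\epsilon_n^2),\qquad\mathbb E_t\|\widetilde\nabla_t\|^2\le C\bar d,\qquad\mathbb E_t\omega_t\le Ce^{-1/(C\kappa)}.$$
Since $1/\kappa\ge\min\{L^2,\sqrt T\}$, the terms $\omega_t$ contribute at most $C$ in total. The divergences telescope, starting from
$$\mathcal B_{n+1}=\frac{\kappa n}2\|\bar c_n-u\|^2+\frac{A_n\epsilon_n^2}{2C_1L}+\frac{\log(2n)}\kappa.$$
Summing and taking expectations proves (8). ∎

### 4.1 Upper bound

**Theorem 1.** Under Assumptions 1–3, Algorithms 1 and 2 satisfy

$$\mathbb ER_T(u)=O\big(L^2\mathcal R_{\rm dim}+L^6\mathcal R_{\rm rad}\big),\qquad\mathbb EV_T=O\Big(L^2\big(\sqrt{T\mathcal R_{\rm rad}}+d/k\big)\Big).$$

*Proof.* We use $H_n\le2(\mathcal R_{\rm dim}+\mathcal R_{\rm rad})$ and $1/\kappa=O(L^2\mathcal R_{\rm rad})$.

**Part (i): Regret.** The round attaining $\epsilon_n$ is close. Hence $\rho n\epsilon_n^2\le8\mathcal D$ and $A_n\epsilon_n^2\le8\mathcal D+4H_n$.

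If $\kappa=T^{-1/2}$, the first term in the bracket of (8) is at most $8/\kappa$. Otherwise $\kappa=\theta\rho/(C_1L^2)$ and $\mathcal R_{\rm rad}=1/(\rho\delta)$. Lemma 3 then bounds the expectation of that term by
$$\frac C{C_1L}\big(\mathbb E\mathcal D+LH_n+L^6\mathcal R_{\rm rad}\big).$$
In both cases, summing (8) over the $L$ epochs gives
$$\mathbb E\sum_{t\le T}\langle\nabla\widehat f_t(x_t),x_t-u\rangle\le\frac C{C_1}\mathbb E\mathcal D+O\big(L^2\mathcal R_{\rm dim}+L^6\mathcal R_{\rm rad}\big).$$
Choose $C_1\ge C$ and apply (3).

**Part (ii): Violation.** Put $n_0:=L^2\bar d+L/\kappa$. Since $A_n+LH_n\le2n+L^2\bar d$, the right side of (8) is $O(n+n_0)$. The inner products on its left sum to at least $-2n$.

For $n\ge n_0$ we get $\mathbb E\sum_{t\in I_n}[g_t(x_t)]_+^2=O(1/\kappa)$. By Cauchy–Schwarz, these epochs together contribute $O(\sqrt{T/\kappa})$ to $\mathbb EV_T$. The number of remaining rounds is at most
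$$\min\{T,2n_0\}\le2L^2\bar d+\sqrt{2TL/\kappa},$$
and each contributes at most $2$. ∎

### 4.2 Lower bounds

Both lower bounds use $g_t\equiv0$, so they hold however much violation is permitted.

**Theorem 2.** For every $\alpha>0$ there are $c_\alpha>0$ and $T_\alpha$ such that, for all $T\ge T_\alpha$, $\rho\le T^{-\alpha}$, $d\ge1$ and $\delta\in(0,1]$,

$$R^\star\ge c_\alpha\min\Big\{\sqrt T,\frac1{\rho\delta}\Big\}.$$

This holds even if the learner observes $f_t$ on all of $\{x\in\mathbb B:\|x-x_t\|\le\delta\}$.

The construction shows the same feedback in several *worlds*, which disagree about which rounds were curved. It ends with random linear losses. The obstacle is that the learner could first build up negative regret and then use it to absorb these losses. We prevent this by surrounding the relevant worlds with two outer worlds, in which the regret must also stay small. One outer pair is given up at each stage.

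*Proof.* We may assume $\alpha\le\frac12$. We may also assume $\rho\ge T^{-1/2}$, since raising $\rho$ to this value restricts the adversary and leaves $\mathcal R_{\rm rad}$ unchanged. Fix a learner, and let $R$ be its worst-case expected regret. Set

$$m:=\lceil2/\alpha\rceil,\quad\gamma:=\frac{2^{-m}3^{-m(m+1)}}{10},\quad K:=\Big\lfloor\frac1{6m^2\rho}\Big\rfloor,\quad P:=\Big\lfloor\min\Big\{\rho T,\frac{\gamma^2}{9m^4\rho\delta^2}\Big\}\Big\rfloor.$$

For large $T$ we have $P\ge1$, $K^m\ge T$ and $\rho\le1/(12m^2)$. Let $n_j:=\min\{K^j,P\}$, so that $n_0=1$ and $n_m=P$.

**Part (i): The worlds.** Fix a unit vector $e$. For $z\in[-1,1]$ define
$$F_z(x):=\tfrac14\|x-ze\|^2,\qquad F_{z,t}(x):=F_z(x)-\tfrac14\big[\|x-x_t\|-\delta\big]_+^2.$$
These functions agree within distance $\delta$ of $x_t$, and $F_z$ is $\frac12$-strongly convex.

The function $F_{z,t}$ is the tangent plane of $F_z$ at $x_t$ plus a Huber function of $\|x-x_t\|$. It is therefore convex, and on $\mathbb B$ it exceeds that plane by at most $\delta$. Its gradient at $x$ is $\frac12(x'-ze)$ for a point $x'$ of the segment $[x_t,x]$. Thus both functions are $1$-Lipschitz on $\mathbb B$.

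There is one world for each $z\in\{\pm2^{-i}:0\le i\le m\}$, with comparator $ze$. All worlds share the following schedule.

- Round $1$ has loss $F_0$.
- Stage $j=1,\dots,m$ consists of one block of $n_j$ rounds for each *target* in $\{\pm2^{-i}:j\le i\le m\}$, in a fixed order.

Let $z_t$ be the target of round $t$. In world $z$, the loss is $F_{z_t}$ if $z_t=z$, and $F_{z_t,t}$ otherwise. The learner's observations and decisions have the same law in every world.

Stage $j$ ends by round $3m^2n_j\le n_{j-1}/(2\rho)$. Before this stage, each world $\pm2^{-i}$ with $i\ge j-1$ has accumulated curvature at least $n_{j-1}/2$. By induction on $j$, these worlds satisfy Assumption 2 through the end of stage $j$. Let $N\le3m^2P$ be the last round of stage $m$.

**Part (ii): An affine potential.** Put $h_t:=\frac12\langle x_t-z_te,e\rangle$. In world $z$, for $2\le t\le N$,

$$f_t(x_t)-f_t(ze)\ge(z_t-z)h_t-\delta.\tag{9}$$

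If $z_t=z$, the left side is nonnegative. Otherwise it is at least
$$\tfrac12\langle x_t-z_te,x_t-ze\rangle-\delta=\tfrac12\|x_t-z_te\|^2+(z_t-z)h_t-\delta.$$

Define the deterministic affine functions
$$\Phi_t(z):=B-\sum_{s=2}^t(z_s-z)\,\mathbb Eh_s,\qquad B:=R+\delta N+\tfrac14.$$
Suppose that world $z$ satisfies Assumption 2 through round $t$. The adversary may stop the schedule there and play $F_z$ in all remaining rounds. This preserves the assumption and adds nonnegative regret against $ze$. Round $1$ contributes at least $-\frac14$. Hence (9) and the definition of $R$ imply $\Phi_t(z)\ge0$.

In particular, throughout stage $j$, the function $\Phi_t$ is nonnegative at $\pm2^{-(j-1)}$. An affine function that is nonnegative on $[-2a,2a]$ varies by a factor of at most $3$ on $[-a,a]$. Therefore
$$\Phi_t(z')\le3\Phi_t(z)\qquad\text{for all }z,z'\in[-2^{-j},2^{-j}].$$

During a block, the value of $\Phi_t$ at that block's target does not change. Passing to the next target, or to $0$ after the last block, multiplies this value by at most $3$. There are $m(m+1)$ blocks and $\Phi_1\equiv B$, so

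$$\Phi_N(0)\le3^{m(m+1)}B.\tag{10}$$

**Part (iii): Linear losses.** Let $n:=\lfloor P/(4\rho)\rfloor$. Then $n\ge P/(8\rho)$ and $N+n\le P/(2\rho)\le T$. Fix signs $\tau_1,\dots,\tau_n$.

In either world $z=\pm2^{-m}$, play $f_{N+i}(x)=\tau_i\langle x,e\rangle$ for $i\le n$, and $F_z$ afterwards. These worlds have curvature at least $P/2$ at round $N$, so Assumption 2 holds. As in Part (ii),
$$\Phi_N(z)\ge\sum_{i\le n}\tau_i\,\mathbb E\langle x_{N+i},e\rangle-z\sum_{i\le n}\tau_i.$$
The $i$-th expectation depends only on $\tau_1,\dots,\tau_{i-1}$, and not on the world.

The inequality holds for every sign sequence and both worlds. We may therefore take $z=-2^{-m}\operatorname{sign}(\sum_i\tau_i)$, breaking ties by a fair coin, and average over uniform signs. The first sum has mean zero, and so does $z$. Consequently
$$\Phi_N(0)\ge2^{-m}\,\mathbb E\Big|\sum_i\tau_i\Big|\ge2^{-m}\sqrt{n/3}\ge\frac{2^{-m}}5\sqrt{P/\rho}.$$

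By (10), $B\ge2\gamma\sqrt{P/\rho}$. The choice of $P$ ensures $\delta N\le3m^2\delta P\le\gamma\sqrt{P/\rho}$. Thus
$$R\ge\gamma\sqrt{P/\rho}-\frac14\ge\frac\gamma{\sqrt2}\min\Big\{\sqrt T,\frac\gamma{3m^2\rho\delta}\Big\}-\frac14.$$
Since $\mathcal R_{\rm rad}\ge T^\alpha$, the last term is absorbed for large $T$. ∎

**Remark 1.** All losses above have $\frac12$-Lipschitz gradients, so smoothness does not help. Adding $\|x\|^2/T$ to each loss makes every modulus positive, as Hikima (2023) requires. It changes the regret by at most $1$ and the Lipschitz constant by at most $2/T$. Hence no algorithm with radius $1/T$ satisfies the strongly convex bound of that paper with $\sigma=\max_t\sigma_t$, or even with $\sigma=\min_t\frac1t\sum_{s\le t}\sigma_s$.

The dimension term follows by adapting the Gaussian construction of Duchi et al. (2015). The proof is in Appendix A.

**Theorem 3.** If $d\le T$ and $\rho\le\frac14$, then $R^\star\ge\mathcal R_{\rm dim}/(C\log T)$. This holds even if the moduli are revealed and the radius is unrestricted.

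Theorems 1–3 together give the main result.

**Corollary 1.** For fixed $\alpha>0$, all large $T$, and all $d\le T$, $k\ge2$, $\rho\le T^{-\alpha}$ and $\delta\in(0,1]$,
$$R^\star=\widetilde\Theta(\mathcal R_{\rm dim}+\mathcal R_{\rm rad}).$$

**Remark 2.** Take $k=2$ and $d=1/\rho=T^{1/10}$. Up to logarithms, the minimax regret is $T^{1/5}$ for $\delta\ge T^{-1/10}$. Below that radius it grows in proportion to $1/\delta$, until it reaches $\sqrt T$ at $\delta=T^{-2/5}$.

## 5 Conclusion and Future Directions

When curvature varies and is unobserved, the number of probes and their radius are separate resources. More probes reduce the cost of the dimension, a larger radius reduces the cost of not seeing the moduli, and the two costs add.

The radius lower bound is proved for polynomially small $\rho$, and we make no tightness claim for larger $\rho$. It uses an adversary that sees the current decision. For a learner whose decision is determined by the past, this is the ordinary adaptive adversary. The upper bound assumes that $\rho$ is known and does not charge losses at the probes. We have not optimized its logarithmic factors or its running time, and we do not claim that its violation is optimal. A natural next question is the smallest violation compatible with the regret of Corollary 1.

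## Appendix A: Proof of Theorem 3

Set
$$s:=\frac1{2(\sqrt d+\sqrt{6\log T})},\qquad\Gamma:=\frac{d^2s^2}{4k},\qquad\sigma:=\max\{\rho,\sqrt{\Gamma/T}\},\qquad a^2:=\frac\Gamma{\sigma^2T}.$$
Then $\sigma\le\frac14$, $a\le1$ and $\Gamma\ge d/(Ck\log T)$. Draw $u$ uniformly from $\{\pm a/\sqrt d\}^d$, and let
$$f_t(x):=\frac\sigma2\|x\|^2+\langle\zeta_t-\sigma u,x\rangle,$$
where the $\zeta_t$ are independent $N(0,s^2I)$ vectors.

Apply Gram–Schmidt to the probes within each round. The feedback is equivalent to at most $k$ measurements of $\zeta_t-\sigma u$ along orthonormal directions $o$. Given the earlier observations, each measurement has law $N(-\sigma\langle u,o\rangle,s^2)$.

Let $u^{(i)}$ be $u$ with coordinate $i$ flipped, and let $\mathbb P_u$ be the law of the interaction. The chain rule gives
$$\frac1d\sum_{i=1}^d\mathrm{KL}(\mathbb P_u\|\mathbb P_{u^{(i)}})=\frac{2\sigma^2a^2}{d^2s^2}\,\mathbb E_u\sum_o\|o\|^2\le\frac{2\sigma^2a^2kT}{d^2s^2}=\frac12.$$
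By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\frac12$. So for each $t$, the sign of $x_{t,i}$ differs from that of $u_i$ with probability at least $\frac14$, on average over $u$ and $i$.

Now replace $\zeta_t$ by $0$ whenever $\|\zeta_t\|>\frac12$. The losses become $1$-Lipschitz and remain $\sigma$-strongly convex, and the noise still has mean zero. By Gaussian concentration, some replacement occurs with probability at most $T^{-2}\le\frac18$.

The average probability of a sign error therefore remains at least $\frac18$, so $\mathbb E\|x_t-u\|^2\ge a^2/8$. It follows that
$$\mathbb ER_T(u)=\frac\sigma2\sum_{t\le T}\mathbb E\|x_t-u\|^2\ge\frac\Gamma{16\sigma}=\frac1{16}\min\Big\{\frac\Gamma\rho,\sqrt{\Gamma T}\Big\}\ge\frac{\mathcal R_{\rm dim}}{C\log T}.$$
Some fixed $u$ attains at least this average. ∎
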